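# ON THE BOREL CLASS OF A MINKOWSKI SUMMAND

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Ujvári states that a convex set $C\subseteq\mathbb R^d$ is closed if its sum with a polytope $Q$ is closed. We determine how far this extends when $Q$ is a nonempty compact convex set and closedness is replaced by membership in a Borel class. If $Q+C$ is Borel then so is $C$, but the class can go up. We find the exact worst case for every additive or multiplicative Borel class, in every dimension. For instance, if $d\ge2$ and $Q+C$ is $F_\sigma$, then $C$ is $\Sigma^0_d$, and there are bounded examples in which $C$ is not $\Pi^0_d$. Among the sets $Q$ of dimension at most $d-2$, polytopes are the only ones for which the $F_\sigma$ property always passes from $Q+C$ to $C$.

**Mathematics Subject Classifications (2020).** 52A20, 03E15, 54H05.

## 1 Introduction

When closedness conditions of convex programming are compared, one has to recover a property of a convex set $C$ from the same property of a sum

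$$D=Q+C=\{q+c:q\in Q,\ c\in C\}.$$

Throughout the paper, $Q\subseteq\mathbb R^d$ is nonempty, compact and convex, and $C\subseteq\mathbb R^d$ is convex. We say that $Q$ *cancels* a class of sets if, for every such $C$, membership of $Q+C$ in the class implies membership of $C$. Ujvári's extension of Abrams' theorem to polyhedra rests on the following result (Theorems 3.1 and 3.2 in [9]).

**THEOREM 1.1.** (Ujvári) *Every polytope cancels the class of closed sets and the class of relatively open sets.*

To describe its extensions we need some notation. For a countable ordinal $\alpha\ge1$, let $\Sigma_\alpha$ and $\Pi_\alpha$ denote the *additive* and *multiplicative Borel classes*, with the usual superscript $0$ omitted. Thus $\Sigma_1$ consists of the open sets, and $\Pi_\alpha$ of the complements of $\Sigma_\alpha$ sets. For $\alpha>1$, the class $\Sigma_\alpha$ consists of the countable unions of sets from the classes $\Pi_\eta$, $\eta<\alpha$. In particular $\Sigma_2=F_\sigma$ and $\Pi_2=G_\delta$. We put $\Delta_\alpha=\Sigma_\alpha\cap\Pi_\alpha$, and let $\Gamma$ stand for either $\Sigma$ or $\Pi$.

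In finite dimensions, Rådström's cancellation law [7] is known to hold for compact $Q$ without any closedness assumption on $C$. (See Proposition 2.16 in [1] and the source given there, and also [2].) It gives

$$C=\bigcap_{q\in Q}(D-q).\tag{1}$$

This intersection is in general uncountable, so it does not even show that $C$ is Borel when $D$ is.

Convex Borel sets have been studied in connection with Klee's problem on their convex generation, which Preiss [6] solved. The closest work on exact classes that we know is that of Holický and Keleti [3], which concerns the sets of extreme and exposed points of a convex Borel set.

Our aim is to find the exact class of the summand $C$. The classes $\Sigma_1,\Pi_1,\Pi_2$ are cancelled by every $Q$. We call the remaining classes $\Gamma_\alpha$ the *higher classes*. A convex subset of a line belongs to all of them, so let $d\ge2$, and write $d=2h+e$ with $e\in\{0,1\}$. We prove the following table, and show that none of its entries can be lowered.

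| class of $Q+C$ | class of $C$ |
|---|---|
| $\Sigma_2$ | $\Sigma_d$ |
| $\Sigma_n$, $\ 3\le n<\omega$ | $\Sigma_{(n-1)h+e+1}$ |
| $\Pi_n$, $\ 3\le n<\omega$ | $\Pi_{nh+e}$ |
| $\Gamma_\alpha$, $\ \alpha$ infinite | $\Gamma_{\alpha\cdot h}$ |

In Section 2 we characterize the sets $Q$ of dimension at most $d-2$ that cancel a given class. Section 3 proves the upper bounds in the table, and Section 4 constructs bounded convex sets that attain them.

## 2 Summands that cancel a class

In this section we collect the basic tools and then treat the case of a fixed summand.

All spaces are separable and metrizable. For $F\subseteq X\times Y$ we write $F_x=\{y:(x,y)\in F\}$. A map is *$\Sigma_\beta$-measurable* if inverse images of open sets are $\Sigma_\beta$. We use the following standard facts (see Sections 22 and 24 of [5]).

- **(B1)** Under a $\Sigma_{1+v}$-measurable map, inverse images of $\Gamma_{1+\xi}$ sets are $\Gamma_{1+v+\xi}$. With $m=1+\xi$, the last index equals $v+m$ if $v$ is finite or $m$ is infinite.
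- **(B2)** For $\beta\ge2$, every $\Sigma_\beta$ set is a countable disjoint union of $\Delta_\beta$ sets. By making such sets clopen, any countably many $\Sigma_\beta$ sets can be made open in a finer separable metrizable topology that consists of $\Sigma_\beta$ sets.
- **(B3)** If countably many $\Sigma_\beta$ sets $X_i$ cover $X$, and each $E\cap X_i$ is $\Gamma_\beta$ relative to $X_i$, then $E$ is $\Gamma_\beta$ in $X$.
- **(B4)** In a Cantor set, neither of the classes $\Sigma_\beta$ and $\Pi_\beta$ contains the other.

For $F\subseteq\mathbb R^d$, let $F^u$ be the set of points of $F$ at which $u^Tz$ is maximal. Part b) of the first lemma is the known cancellation law behind (1). We include its proof because the same reduction to faces drives Section 3.

**LEMMA 2.1.** *Let $F\subseteq\mathbb R^d$ be nonempty, compact and convex, and let $C\subseteq\mathbb R^d$ be convex.*

*a) If $u^Tc\le0$ for all $c\in C$, then $(F+C)\cap\operatorname{aff}F^u=(F^u+C)\cap\operatorname{aff}F^u$.*

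*b) If $F\subseteq F+C$, then $0\in C$.*

*Proof.* a) If $f\in F$, $c\in C$ and $f+c\in\operatorname{aff}F^u$, then $u^Tf\ge u^T(f+c)=\max_{z\in F}u^Tz$. Hence $f\in F^u$.

b) We use induction on $\dim F$. We may replace $C$ by its intersection with the subspace $L$ parallel to $\operatorname{aff}F$. The case $L=\{0\}$ is clear. Otherwise, if $0\notin C$, separation gives a nonzero $u\in L$ as in a). Then $F^u\subseteq F^u+C$ and $\dim F^u<\dim F$. So $0\in C$, a contradiction. $\square$

The next lemma is a form of Kuratowski's classical change of topology (compare Theorem 22.18 in [5]).

**LEMMA 2.2.** *Let $v\ge1$, and let $E\subseteq X$ be $\Gamma_{1+v+\xi}$. There are sets $A_1,A_2,\ldots\subseteq X$, each in some class $\Pi_\eta$ with $\eta<1+v$, such that the map*

$$g:X\to\{0,1\}^{\mathbb N},\qquad g(x)=(\mathbf 1_{A_i}(x))_i$$

*is $\Sigma_{1+v}$-measurable, has a $\Pi_2$ graph, and satisfies $E=g^{-1}(E')$ for some $\Gamma_{1+\xi}$ set $E'$.*

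*Proof.* Any such sets $A_i$ are $\Delta_{1+v}$, so measurability is automatic. A $\Sigma_{1+v}$ set is a countable union of such sets, and hence is the inverse image of an open set. Taking complements and countable unions, and merging the lists, we obtain $E=g^{-1}(E')$ by induction on $\xi$. Such a representation remains available if the list is enlarged.

Enlarge the list so that each nonclosed $A_i$ has the form $X\setminus\bigcup_{j\in J_i}A_j$, with all these $A_j$ of lower multiplicative class. By induction on the class, $t=g(x)$ holds if and only if, for every $i$,

$$t_i=1\iff x\in A_i\quad(A_i\text{ closed}),\qquad t_i=1\iff t_j=0\text{ for all }j\in J_i\quad(A_i\text{ not closed}).$$

Each condition defines a finite Boolean combination of closed sets. Therefore the graph is $\Pi_2$. $\square$

Our examples use the familiar device of placing sets along a circle. Let $U\subseteq\mathbb R^2$ be the open unit disc, and let $X$ be a Cantor set on its boundary. Suppose that $C_x$ $(x\in X)$ are convex subsets, possibly empty, of an open ball $B\subseteq\mathbb R^{d-2}$. Then

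$$C=(U\times B)\cup\{(x,z):x\in X,\ z\in C_x\}\tag{2}$$

is bounded. It is convex because a proper convex combination of two different points of the closed disc lies in $U$.

**THEOREM 2.1.** *Let $Q\subseteq\mathbb R^d$ be nonempty, compact and convex.*

*a) $Q$ cancels $\Sigma_1$, $\Pi_1$ and $\Pi_2$.*

*b) If $\dim Q\le d-2$ and $\alpha\ge2$, then $Q$ cancels $\Sigma_\alpha$ if and only if $Q$ is a polytope.*

*c) If $\dim Q\le d-2$ and $\alpha\ge3$, then $Q$ cancels $\Pi_\alpha$ if and only if $Q$ has at most countably many extreme points.*

*Proof.* By (1), $\mathbb R^d\setminus C=(\mathbb R^d\setminus D)-Q$. Adding a compact set preserves closedness, openness and $\sigma$-compactness, which proves a). Since $D$ is convex, the intersection in (1) may be restricted to the extreme points of $Q$. This proves the "if" parts of b) and c).

For the converses, choose coordinates so that $Q$ lies in the second factor of $\mathbb R^2\times\mathbb R^{d-2}$. For a set $C$ of the form (2), the sum $Q+C$ is the union of an open set and

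$$D^*=\{(x,z):x\in X,\ z\in Q+C_x\}.$$

It suffices to arrange that $D^*$ is in the given class while $E=\{x\in X:0\in C_x\}$ is not. If $q$ is an extreme point of $Q$, then $W(q)=(Q-q)\setminus\{0\}$ is convex, and

$$Q+W(q)=(2Q-q)\setminus\{q\}\supseteq Q\setminus\{q\}.\tag{3}$$

b) If $Q$ is not a polytope, choose distinct extreme points $q_i$ converging to a point outside $Z=\{q_1,q_2,\ldots\}$. Then $Q\setminus Z$ is $\Sigma_2$. Take $E\subseteq X$ in $\Pi_\alpha\setminus\Sigma_\alpha$, and partition $X\setminus E$ into $\Delta_\alpha$ sets $A_i$. Put $C_x=\{0\}$ on $E$ and $C_x=W(q_i)$ on $A_i$. By (3),

$$D^*=\bigl(X\times(Q\setminus Z)\bigr)\cup\bigcup_i\bigl((X\setminus A_i)\times\{q_i\}\bigr)\cup\bigcup_i\bigl(A_i\times((2Q-q_i)\setminus\{q_i\})\bigr),$$

which is $\Sigma_\alpha$.

c) The extreme points of $Q$ form a $\Pi_2$ set. If it is uncountable, it contains a Cantor set $T$. Take $E\subseteq X$ in $\Sigma_\alpha\setminus\Pi_\alpha$. Lemma 2.2 gives a $\Sigma_\alpha$-measurable $g:X\to T$ with $\Pi_2$ graph, and a relatively open $E'\subseteq T$ with $E=g^{-1}(E')$. Put $C_x=Q-g(x)$ on $E$ and $C_x=W(g(x))$ elsewhere. By (3),

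$$D^*=\{(x,z):z+g(x)\in2Q\}\setminus\{(x,g(x)):g(x)\notin E'\}.$$

This is a $\Pi_\alpha$ set minus a $\Pi_2$ set. As $\alpha\ge3$, it is $\Pi_\alpha$. $\square$

We remark that the right-hand side of (1) can be non-Borel for a convex $F_\sigma$ set $D$ that is not of the form $Q+C$. Let $Q$ be the closed unit disc in the second factor of $\mathbb R^2\times\mathbb R^2$. Let $G\subseteq X\times\partial Q$ be a $\Pi_2$ set with non-Borel projection to $X$, where $\partial Q$ is the boundary circle. Form $D$ as in (2) from the sections $Q\setminus G_x$. Then $(x,0)+Q\subseteq D$ exactly when $G_x=\emptyset$. So the bounds of the next section must use the fact that $Q$ is a summand.

## 3 The upper bound

In this section we bound the class of $C$ by passing repeatedly to faces of $Q$.

Fix a higher class $\Gamma_\alpha$ for the rest of the paper. Define $w\ge1$ by $1+w=\alpha$ if $\Gamma=\Sigma$, and by $1+w=\alpha+1$ if $\Gamma=\Pi$. Thus $\Gamma_\alpha\subseteq\Sigma_{1+w}$. With ordinal addition, put

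$$m_0=\alpha,\qquad m_1=1+\alpha,\qquad m_k=\max\{1+m_{k-1},\ w+m_{k-2}\}\quad(k\ge2).\tag{4}$$

The two terms reflect two kinds of step. Passing to a facet will cost one Borel level, and passing to a smaller face will cost $w$ levels.

For $\alpha=2$ we get $m_k=k+2$. For finite $\alpha\ge3$ we have $w\ge2$, and $m_{2j+e}=\alpha+jw+e$ for $e\in\{0,1\}$. For infinite $\alpha$ we get $m_{2j+e}=\alpha\cdot(j+1)$. Hence the index in the table is always $m_{d-2}$. Note also that

$$m_1\ge3,\qquad m_2\ge w+3.\tag{5}$$

We need the preservation of Borel classes by perfect maps, proved by Saint Raymond [8] for compact spaces; see Holický and Spurný [4] for general spaces. We recall the selection argument.

**LEMMA 3.1.** *Let $S$ be compact, and let $N\subseteq X\times S$ be closed with all sections $N_x$ nonempty. Let $E\subseteq X$ and $\beta\ge2$. If $N\cap(E\times S)$ is $\Gamma_\beta$ in $N$, then $E$ is $\Gamma_\beta$ in $X$.*

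*Proof.* A representation of $N\cap(E\times S)$ as a $\Gamma_\beta$ set starts from countably many $\Sigma_2$ sets, each a countable union of closed subsets of $N$. List all these closed sets as $Z_1,Z_2,\ldots$. Given $x$, start from $N_x$. At step $i$, intersect the current set with $(Z_i)_x$ if the result is nonempty, and otherwise leave it unchanged. By compactness some point $s(x)$ survives all steps.

We have $(x,s(x))\in Z_i$ exactly when the intersection is made at step $i$. This depends only on which of the sets $N\cap\bigcap_{j\in J}Z_j$, $J\subseteq\{1,\ldots,i\}$, have $x$ in their projection. These projections are closed. Hence under $x\mapsto(x,s(x))$ each $Z_i$, and therefore each of the starting sets, has a $\Sigma_2$ inverse image. Taking inverse images throughout the representation shows that $E$ is $\Gamma_\beta$. $\square$

The induction is carried out with a parameter. An *admissible family* over a space $X$ consists of:

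- a closed set $F\subseteq X\times\mathbb R^d$ with nonempty, convex, uniformly bounded sections;
- convex sets $C_x\subseteq\mathbb R^d$, possibly empty;
- a $\Gamma_\alpha$ set $D\subseteq X\times\mathbb R^d$ with $D_x\cap\operatorname{aff}F_x=(F_x+C_x)\cap\operatorname{aff}F_x$ for all $x$.

Admissibility is preserved when we pass to a subspace of $X$ or refine its topology.

**LEMMA 3.2.** *If an admissible family satisfies $\dim F_x\le k$ for all $x$, then $E=\{x:0\in C_x\}$ is $\Gamma_{m_k}$ in $X$.*

*Proof.* We use induction on $k$. If $k=0$, then $F$ is the graph of a continuous function $f$, and $E=\{x:(x,f(x))\in D\}$. Now let $k\ge1$.

*Step 1: reduction to full dimension.* Let $e_0=0,e_1,\ldots,e_l$ be the vertices of the standard simplex of $\mathbb R^l$. For an affine map $\pi:\mathbb R^d\to\mathbb R^l$ with rational coefficients, the set

$$Y_\pi=\{x:e_0,\ldots,e_l\in\pi F_x\}$$

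is closed. For fixed $l$, the union of these sets is $\{x:\dim F_x\ge l\}$. Indeed, a set $F_x$ of dimension at least $l$ has an affine image containing the simplex in its interior, and this persists under small perturbations of the map. Hence the countably many sets $Y_\pi\cap\{x:\dim F_x\le l\}$, $l\le k$, are $\Pi_2$ and cover $X$. By (5) and (B3) we may assume that $X$ is one of them. By induction we may assume that $l=k$.

Now $\pi$ maps $\operatorname{aff}F_x$ bijectively onto $\mathbb R^k$. Let $\varphi_x$ be its inverse. The functions $x\mapsto\varphi_x(e_i)$ are bounded and have closed graphs, so $\varphi_x(y)$ is continuous in $(x,y)$. Replace $F_x$ and $D_x$ by their inverse images under $\varphi_x$, and $C_x$ by its inverse image under the linear part of $\varphi_x$. We obtain an admissible family in $\mathbb R^k$ with the same set $E$. In it, $F_x$ has nonempty interior and $D_x=F_x+C_x$.

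*Step 2: two finer topologies.* Put $\sigma(x,u)=\max_{z\in F_x}u^Tz$. This function is upper semicontinuous in $x$ and uniformly Lipschitz in $u$. By (B2) there is a finer topology $\tau_1\subseteq\Sigma_2$ in which $\sigma(\cdot,u)$ is continuous for every rational $u$. With this topology $\sigma$ is jointly continuous, so the set $\{(x,u,z):z\in F_x^u\}$ is closed.

If $k=1$, the endpoints of $F_x$ are $\tau_1$-continuous. By Lemma 2.1 b), $x\in E$ exactly when both endpoints lie in $D_x$. Thus $E$ is $\Gamma_\alpha$ in $\tau_1$, and by (B1) it is $\Gamma_{1+\alpha}$ in the original topology.

Let $k\ge2$. Choose a topology $\tau_2\supseteq\tau_1$, consisting of $\Sigma_{1+w}$ sets of the original topology, in which $\{x:y\in D_x\}$ is open for every rational $y$. Let $S$ be the unit sphere of $\mathbb R^k$, and put

$$N=\{(x,u)\in X\times S:u^Tc\le0\text{ for all }c\in C_x\}.$$

The convex set $D_x$ is empty or has nonempty interior, so its rational points are dense in it. Therefore $(x,u)\notin N$ exactly when some rational $y\in D_x$ satisfies $u^Ty>\sigma(x,u)$. It follows that $N$ is closed in $(X,\tau_2)\times S$.

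*Step 3: a cover of $X$.* We use three kinds of pieces.

(i) The set $X_0=\{x:N_x=\emptyset\}$ is $\tau_2$-open. By separation, $X_0\subseteq E$.

(ii) Let $\pi:\mathbb R^k\to\mathbb R^{k-1}$ be a rational affine surjection, and let $a$ be one of the two unit vectors parallel to its fibres. The set

$$G_{\pi,a}=\{(x,u)\in X\times S:u^Ta\ge0,\ \ e_0,\ldots,e_{k-1}\in\pi F_x^u\}$$

is closed in $(X,\tau_1)\times S$. These countably many sets cover all pairs $(x,u)$ with $\dim F_x^u=k-1$.

If $(x,u)\in G_{\pi,a}$, then $u^Ta>0$, since otherwise $\dim\pi F_x^u\le k-2$. So $F_x^u$ contains the last point in direction $a$ of each segment $F_x\cap\pi^{-1}(e_i)$. These $k$ affinely independent points determine $u$. Thus $G_{\pi,a}$ is the graph of a $\tau_1$-continuous function $u(x)$ on a subset of $X$.

Let $X_{\pi,a}$ be the projection of $G_{\pi,a}\cap N$ to $X$. It is $\tau_2$-closed. By Lemma 2.1 a), the sets $F_x^{u(x)},C_x,D_x$ form an admissible family over $(X_{\pi,a},\tau_1)$. By induction and (B1), $E\cap X_{\pi,a}$ is $\Gamma_{1+m_{k-1}}$ relative to $X_{\pi,a}$ in the original topology.

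(iii) The remaining set $X_*=X\setminus(X_0\cup\bigcup X_{\pi,a})$ is $\Pi_2$ in $\tau_2$. Give $X_*$ this topology, and let $Y=N\cap(X_*\times S)$. By Lemma 2.1 a), the sets $F_x^u,C_x,D_x$, indexed by $(x,u)\in Y$, form an admissible family with $\dim F_x^u\le k-2$. By induction, $Y\cap(E\times S)$ is $\Gamma_{m_{k-2}}$ in $Y$. By Lemma 3.1 and (B1), $E\cap X_*$ is $\Gamma_{w+m_{k-2}}$ relative to $X_*$ in the original topology.

All the pieces are $\Sigma_3$ in $\tau_2$, and hence $\Sigma_{w+3}$ in the original topology. Now (4), (5) and (B3) show that $E$ is $\Gamma_{m_k}$. $\square$

For a single pair $Q,C$, the first passage to a face needs no change of topology. This saves two dimensions.

**THEOREM 3.1.** *Let $d\ge2$, let $Q\subseteq\mathbb R^d$ be nonempty, compact and convex, and let $C\subseteq\mathbb R^d$ be convex. If $D=Q+C$ belongs to the higher class $\Gamma_\alpha$, then $C$ is $\Gamma_{m_{d-2}}$. In particular, $C$ is Borel whenever $Q+C$ is.*

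*Proof.* First let $d=2$ and $\Gamma_\alpha=\Sigma_2$. The set $K=Q+\operatorname{cl}C$ is closed, convex and planar, so its set $\operatorname{ext}K$ of extreme points is closed. Hence

$$R=\{(q,x)\in Q\times\operatorname{cl}C:q+x\in D\cap\operatorname{ext}K\}$$

is $\sigma$-compact, and so is its projection $R'$ to the second factor. If $(q,x)\in R$, write $q+x=q'+c$ with $q'\in Q$ and $c\in C$. This extreme point is the midpoint of $q+c$ and $q'+x$, so $x=c$. Thus $R'\subseteq C$.

Every extreme point $x$ of $\operatorname{cl}C$ is its lexicographic maximum in suitable coordinates. If $q$ is the lexicographic maximum of $Q$ in the same coordinates, then $q+x\in\operatorname{ext}K$. So $R'$ contains every extreme point of $\operatorname{cl}C$ that belongs to $C$. The other points of $C$ lie in its interior or on the countably many one-dimensional faces of $\operatorname{cl}C$. Each such face meets $C$ in an interval. Therefore $C$ is $\Sigma_2$.

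In all other cases $m_{d-2}\ge3$, and we use induction on $d$. Let $S$ be the unit sphere, and consider the closed set

$$N=\{(x,u)\in\mathbb R^d\times S:u^Tc\le u^Tx\text{ for all }c\in C\}.$$

The open set $X_0=\{x:N_x=\emptyset\}$ is contained in $C$.

There are only countably many $u\in S$ with $\dim Q^u=d-1$. For each of them, $X_u=\{x:(x,u)\in N\}$ is closed and $C\cap X_u=C^u$. The sum $Q^u+C^u$ is empty or is a hyperplane section of $D$. Hence $C^u$ is $\Gamma_{m_{d-2}}$: for $d\ge3$ this follows by induction, and for $d=2$ the set $C^u$ is an interval.

The set $X_*$ of points outside $X_0$ and these sets $X_u$ is $\Pi_2$. Over $N\cap(X_*\times S)$, the sets $Q^u$, $C-x$, $D-x$ form an admissible family with $\dim Q^u\le d-2$. By Lemmas 3.2 and 3.1, $C\cap X_*$ is $\Gamma_{m_{d-2}}$ relative to $X_*$. An application of (B3) finishes the proof. $\square$

## 4 Examples attaining the bound

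In this section we show that both costs in (4) really occur. Over a parameter $x$, we want to reproduce a lower-dimensional example with a complicated index $g(x)$. The sum will contain the lower-dimensional sums for a whole compact set of indices. Those with a wrong index are absorbed in a simple set, so the sum keeps its low class.

**LEMMA 4.1.** *Let $k\ge0$, let $X$ be a Cantor set, and let $E\subseteq X$ be $\Gamma_{m_k}$. There are a compact set $F\subseteq X\times\mathbb R^k$ with nonempty convex sections, and uniformly bounded convex sets $C_x\subseteq\mathbb R^k$, such that $E=\{x:0\in C_x\}$ and*

$$D=\{(x,z):z\in F_x+C_x\}$$

*is $\Gamma_\alpha$.*

*Proof.* For $k=0$, take $C_x=\{0\}$ on $E$ and $C_x=\emptyset$ elsewhere. Let $k\ge1$. By (4), $m_k=v+m_{k-l}$, where $(l,v)$ is $(1,1)$ or $(2,w)$. Lemma 2.2 gives a $\Sigma_{1+v}$-measurable map $g:X\to T=\{0,1\}^{\mathbb N}$ with $\Pi_2$ graph, and a $\Gamma_{m_{k-l}}$ set $E'\subseteq T$ with $E=g^{-1}(E')$. The induction hypothesis, applied to $E'$, gives $F'$, $C'_t$ and $D'$, with sections in $\mathbb R^{k-l}$.

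*Step 1: the compact sets.* We embed $T$ in $\mathbb R^l$ as follows.

- If $l=1$, use the map $t\mapsto\sum_i2t_i3^{-i}$. The sets $A_i$ of Lemma 2.2 are closed, so $g$ becomes an upper semicontinuous real function. Put $u(x)=1$ and $G_x=\{t\in T:t\le g(x)\}$.
- If $l=2$, embed $T$ in the unit circle. Put $u(x)=g(x)$ and $G_x=T$.

In both cases $G=\{(x,t):t\in G_x\}$ is compact, and $g(x)$ is the unique maximizer of $u(x)^Tt$ on $G_x$. Regard $\mathbb R^l$ and $\mathbb R^{k-l}$ as complementary coordinate subspaces of $\mathbb R^k$, and define

$$F_x=\operatorname{conv}\{(t,y):t\in G_x,\ y\in F'_t\}.$$

By Carathéodory's theorem $F$ is compact. Moreover,

$$F_x^{u(x)}=\{g(x)\}\times F'_{g(x)}.\tag{6}$$

*Step 2: the convex sets.* Let $K$ be a closed ball of $\mathbb R^{k-l}$ containing all the sets $C'_t$. Let $H_x=\{z\in\mathbb R^k:u(x)^Tz<0\}$. In Step 3 we shall choose uniformly bounded convex sets $W_x\subseteq H_x$ such that

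$$\text{for each }z\in H_x,\quad\varepsilon z\in W_x\text{ for all sufficiently small }\varepsilon>0.\tag{7}$$

Put

$$C_x=(W_x+K)\cup C'_{g(x)}.$$

By (7) and convexity, $\lambda W_x\subseteq W_x$ for $0<\lambda\le1$. Hence $C_x$ is convex. Since $W_x+K\subseteq H_x$, we have $0\in C_x$ exactly when $0\in C'_{g(x)}$, that is, when $x\in E$.

Let $P_x=F_x+W_x+K$. If $f\in F_x\setminus F_x^{u(x)}$ and $f^*\in F_x^{u(x)}$, then for small $\varepsilon>0$,

$$f=\bigl(f+\varepsilon(f^*-f)\bigr)+\varepsilon(f-f^*)\in F_x+W_x.$$

Consequently

$$\bigl(F_x\setminus F_x^{u(x)}\bigr)+K\subseteq P_x.\tag{8}$$

In particular, $\{t\}\times D'_t\subseteq P_x$ for every $t\in G_x\setminus\{g(x)\}$. From (6) and (8) we obtain

$$F_x+C_x=P_x\cup\bigl(\{g(x)\}\times D'_{g(x)}\bigr)=P_x\cup\{(t,y)\in D':t\in G_x\}.$$

The set $\{(x,t,y):(x,t)\in G,\ (t,y)\in D'\}$ is $\Gamma_\alpha$. It remains to choose $W_x$ so that $P=\{(x,z):z\in P_x\}$ is $\Gamma_\alpha$.

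*Step 3: the choice of $W_x$.* There are three cases.

(i) If $l=1$, let $W_x$ be the intersection of $H_x$ with the open unit ball. This set does not depend on $x$. So $P$ is $\sigma$-compact, and belongs to every higher class.

(ii) If $l=2$ and $\Gamma=\Sigma$, define $W_x$ in the same way. Here $g$ is $\Sigma_\alpha$-measurable, so $\{x:B\subseteq W_x\}$ is $\Sigma_\alpha$ for every closed ball $B$. As $B$ runs over the closed balls with rational centre and radius,

$$P=\bigcup_B\{(x,z):B\subseteq W_x,\ z\in F_x+B+K\}.$$

The second condition in each term defines a compact set. Hence $P$ is $\Sigma_\alpha$.

(iii) Let $l=2$ and $\Gamma=\Pi$. The sets that define $g$ in Lemma 2.2 are now $\Pi_\alpha$. By (B2), each is a decreasing intersection of $\Delta_\alpha$ sets. So $g$ is a pointwise limit of $\Sigma_\alpha$-measurable maps $g_i:X\to T$. Put

$$V_x=\{z\in\mathbb R^k:\|z+g_i(x)\|\le1+1/i\text{ for all }i\ge1\},\qquad W_x=V_x\setminus\{0\}.$$

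The convex set $V_x$ contains $0$ and lies in the ball $\|z+g(x)\|\le1$. Thus $W_x=V_x\cap H_x$, and this set is convex.

To check (7), let $z\in H_x$. There is a $\delta>0$ with $g_i(x)^Tz\le-\delta$ for all large $i$. For these $i$ we have $\|\varepsilon z+g_i(x)\|\le1$ whenever $\varepsilon\|z\|^2\le2\delta$. Each of the finitely many remaining inequalities holds once $\varepsilon\|z\|\le1/i$.

The set $R=\{(x,z):z\in F_x+V_x+K\}$ is the inverse image of the compact set

$$\{(x,(t_i)_i,f+p+c):f\in F_x,\ c\in K,\ t_i\in T,\ \|p+t_i\|\le1+1/i\text{ for all }i\}$$

under the $\Sigma_\alpha$-measurable map $(x,z)\mapsto(x,(g_i(x))_i,z)$. So $R$ is $\Pi_\alpha$. Every $(t,y)\in P_x$ satisfies $g(x)^Tt<1$. On the other hand, by (6) and (8), every $(t,y)\in R_x\setminus P_x$ satisfies $t=g(x)$. Therefore

$$P=R\setminus\{(x,t,y):t=g(x)\}.$$

The graph of $g$ is $\Pi_2$ and $\alpha\ge3$, so $P$ is $\Pi_\alpha$. $\square$

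Two further dimensions turn this family into a single pair of convex sets.

**THEOREM 4.1.** *For every $d\ge2$ and every higher class $\Gamma_\alpha$, there are a nonempty compact convex set $Q\subseteq\mathbb R^d$ and a bounded convex set $C\subseteq\mathbb R^d$ such that $Q+C$ is $\Gamma_\alpha$, while $C$ is $\Gamma_{m_{d-2}}$ but not $\Delta_{m_{d-2}}$.*

*Proof.* Let $X$ be a Cantor set on the unit circle. By (B4), choose $E\subseteq X$ in $\Gamma_{m_{d-2}}\setminus\Delta_{m_{d-2}}$. Take $F$, $C_x$ and $D$ from Lemma 4.1 with $k=d-2$. Let $Q=\operatorname{conv}F$, and define $C$ by (2). We claim that

$$Q+C=\bigl(Q+(U\times B)\bigr)\cup\{(2x,z):(x,z)\in D\}.\tag{9}$$

The right-hand side is clearly contained in the left. Conversely, let $q=(p,f)\in Q$ and $c=(x,z)$, where $x\in X$ and $z\in C_x$. If $p=x$, then $f\in F_x$, because $x$ is an extreme point of the closed disc. Hence $q+c\in\{2x\}\times D_x$. If $p\ne x$, choose $q^*\in\{x\}\times F_x$. For small $\varepsilon>0$,

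$$q+c=\bigl(q+\varepsilon(q^*-q)\bigr)+\bigl(c+\varepsilon(q-q^*)\bigr)\in Q+(U\times B).$$

This proves (9).

The first set on the right of (9) is open and the second is $\Gamma_\alpha$, so $Q+C$ is $\Gamma_\alpha$. By Theorem 3.1, $C$ is $\Gamma_{m_{d-2}}$. It is not $\Delta_{m_{d-2}}$, since $C\cap(X\times\{0\})=E\times\{0\}$. $\square$

Finally, we remark that Theorems 2.1 a) and 3.1 show that in the plane every $Q$ cancels every class $\Gamma_\alpha$. By Theorem 4.1, cancellation first fails in dimension three for the finite higher classes, and in dimension four for the infinite ones.

**Conclusion.** Ujvári's theorem extends to all nonempty compact convex summands, in all finite dimensions, for exactly three of the classes $\Sigma_\alpha,\Pi_\alpha$: the open, the closed and the $G_\delta$ sets. For each of the other classes the summand remains Borel. Its worst possible class in dimension $d\ge2$ is given by (4), and is attained by bounded sets. For summands of dimension at most $d-2$, the polytope assumption is necessary as well as sufficient for cancelling any higher additive class.
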